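# Explainable Clustering at Price 1+ε via Active Model Selection

Claude

*Autonomous unpublished manuscript*

**Abstract.** How many leaves does a decision tree need to cluster a data set within a factor $1+\varepsilon$ of the optimal $k$-means or $k$-medians cost? We show that the answer is $k^{\Theta(1/\varepsilon^2)}$ for both objectives, in the worst case over all data sets and dimensions. Our construction treats the centers as pre-trained models and the coordinates of a point as costly labels. It queries each coordinate in proportion to its variance under exponential weights, and the possible transcripts form the tree. A matching lower bound holds for every $k\ge2$ and $\varepsilon\le 1/10$.

## 1 INTRODUCTION

A $k$-means or $k$-medians clustering assigns each point to its nearest center. This rule depends on all features at once and is hard to inspect. Dasgupta et al. (2020) proposed replacing it with a *threshold tree*, whose nodes each compare one feature with a number. The resulting multiplicative loss in cost is called the *price of explainability*.

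Two versions of the problem have been studied. (i) The tree has exactly $k$ leaves, in which case the price must grow with $k$. (ii) The tree has $N>k$ leaves, shared among $k$ clusters. Frost et al. (2020) introduced the second version and observed experimentally that the price soon approaches 1 as $N$ grows. Their general convergence guarantee, however, needs as many leaves as data points. This leaves open whether a number of leaves polynomial in $k$ always brings the price close to 1, and at what rate the price converges.

Our starting point is the Model Picker algorithm of Karimi et al. (2021), which selects the best of $k$ classifiers from few labels. It keeps exponential weights on the classifiers and requests a label with probability given by the weighted variance of their possible losses. That variance then cancels the importance weight in the regret analysis.

A tree faces a similar selection problem, with a different expense. It pays for every sequence of answers that *could* occur. Some inputs force depth $k-1$ (Dasgupta et al., 2020), so bounding the number of queries is not enough. We have to bound the description length of the answers.

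**Contributions** We give an algorithm, Center Picker, and use it to build from any $k$ centers a random tree with $k^{O(1/\varepsilon^2)}$ leaves. For every point, the expected cost is at most $1+\varepsilon$ times the cost of its nearest center (Theorem 3). The construction never looks at the data. We also prove that $k^{\Omega(1/\varepsilon^2)}$ leaves are necessary, even for trees fitted to the data (Theorem 4). Equivalently, once $N$ exceeds a fixed power of $k$, the worst-case price with $N$ leaves is
$$1+\Theta\Big(\sqrt{\log k/\log N}\Big)$$
for both objectives. To our knowledge, the best published dimension-free prices for trees of polynomial size were $O(\log k)$ for $k$-medians and $O(\log^2k\log\log k)$ for $k$-means.

## 2 RELATED WORKS

**Trees with $k$ Leaves** For $k$-medians the price is $\Theta(\log k)$ (Dasgupta et al., 2020; Gupta et al., 2023; Makarychev and Shan, 2023). For $k$-means, Gamlath et al. (2021) and Esfandiari et al. (2022) prove a lower bound of $\Omega(k)$, and Gupta et al. (2023) prove an upper bound of $O(k\log\log k)$.

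**Larger Trees** Frost et al. (2020) grow the tree greedily. The closest theoretical work is that of Makarychev and Shan (2022). With $(1+\delta)k$ leaves in expectation, they obtain price $O(\delta^{-1}\log^2k\log\log k)$ for $k$-means and a nearly matching lower bound. Our auxiliary Lemma 4 uses their distribution of thresholds around a median.

**Feature Selection and Nearest Neighbors** About $k/\mathrm{poly}(\varepsilon)$ coordinates, up to logarithms, suffice to preserve the $k$-means cost (Cohen et al., 2015) or to find a $(1+\varepsilon)$-approximate nearest center (Herold et al., 2025). A tree that branches on all of them has exponential size. The exponent $1/\varepsilon^2$ is familiar from nearest-neighbor tables (Kushilevitz et al., 2000; Andoni et al., 2006). Those tables are addressed by random combinations of coordinates, whereas a threshold test sees only one.

**Selective Sampling** Importance-weighted exponential weights for label-efficient prediction are due to Cesa-Bianchi et al. (2005). From Karimi et al. (2021) we take sampling by variance and the mix-loss analysis. Van der Hoeven et al. (2022) use a related rule for strongly convex losses. Subtracting a known baseline before importance weighting is a standard device (e.g., Mitra and Gopalan, 2020). Castro et al. (2023) use an inverse-logarithmic query probability when one expert is perfect, and a similar factor appears in both of our sampling rules. These works count labels rather than transcripts.

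## 3 PROBLEM STATEMENT AND BACKGROUND

A threshold tree $\mathcal T$ is a binary tree with tests of the form $x_i>\xi$ or $x_i<\xi$. Each leaf carries one of at most $k$ points, called centers, and $\mathcal T(x)$ is the center at the leaf that $x$ reaches. The cost of $\mathcal T$ on a finite multiset $X\subset\mathbb R^d$ is $\sum_{x\in X}\|x-\mathcal T(x)\|_p^p$. Here $p=1$ gives $k$-medians and $p=2$ gives $k$-means.

Let $\mathrm{OPT}$ be the least cost of an unrestricted assignment to $k$ centers. Let $N_p(k,\varepsilon)$ be the least $N$ such that every $X$, in every dimension, has a tree with at most $N$ leaves and cost at most $(1+\varepsilon)\mathrm{OPT}$. Throughout, $k\ge2$ and $0<\varepsilon\le1/10$. Logarithms are natural unless a base is shown, and all hidden constants are absolute.

We treat both objectives in one form. Features $\omega$ come from a probability space $(\Omega,\nu)$, points are functions in $L^2(\nu)$, and the cost is $\|x-c\|^2$. A test compares $x(\omega)$ with a number. We are given $k$ distinct centers with values in $[0,1]$.

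- For $k$-means, take $\nu$ uniform on $\{1,\dots,d\}$, after translating and scaling.
- For $k$-medians, let $\prod_i I_i$ be the bounding box of the centers. Take $\nu$ uniform on $\{(i,\xi):\xi\in I_i\}$ and map $x$ to $\tilde x(i,\xi)=\mathbb 1\{x_i>\xi\}$. Then $\|x-c\|_1$ equals $(\sum_i|I_i|)\,\|\tilde x-\tilde c\|^2$ plus the $\ell_1$ distance from $x$ to the box. The last term is nonnegative and the same for all centers, so approximation guarantees carry over. Every test on $\tilde x$ is either constant or a threshold test on $x$.

A randomized procedure that accesses $x$ only through tests defines a random tree: fix its random choices and follow both answers at each test. Our leaf bounds hold for every outcome of these choices. Running procedures one after another multiplies their leaf bounds.

For a fixed $x$, let $c^*$ be a nearest center and let $D=\|x-c^*\|^2$. When $D>0$, the *cost gap* of a center $c$ is
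$$\mathrm{gap}(c)=1-D/\|x-c\|^2\in[0,1].$$

## 4 ALGORITHM AND ANALYSIS

We first describe Center Picker and bound its size and cost gap. We then turn these bounds into the clustering guarantee. The supporting lemmas are stated and proved in Appendix A.

### 4.1 The Algorithm

The parameters are
$$\eta=\varepsilon/4,\qquad\theta=k^{-1/\varepsilon},\qquad R=\theta^{-5},\qquad B=\varepsilon^{-2}\log k .$$
Note that $\theta\le\min\{\varepsilon,1/k\}$. For $s\in[0,R]$ put
$$f(s)=\frac{e+s}{\log(e+s)},\qquad \pi(s)=(e+s)^{-4},\qquad Z=2\int_0^Rf(s)\,ds .$$

The algorithm keeps a distribution $w$ on the surviving centers, with every weight at least $\theta$. Define
$$m=\sum_cw_c\,c,\qquad v=\sum_cw_c(c-m)^2,\qquad V=\int v\,d\nu,$$
$$a_c=\frac{c-m}{\sqrt v},\qquad r_c=\frac{\|c-m\|^2}{V}.$$
Thus $v(\omega)$ is the variance of feature $\omega$ among the weighted centers. Features with $v(\omega)=0$ are never drawn.

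> **Algorithm 1: Center Picker**
>
> Let $w$ be uniform, and draw $\beta$ uniformly from $[0,B]$. For $t=1,2,\dots$:
>
> 1. If only one center survives, return it.
> 2. Draw $\omega$ with density $v/V$ with respect to $\nu$. Independently draw $(\sigma,s)\in\{\pm1\}\times[0,R]$ with density $f(s)/Z$.
> 3. Perform the test $Y=\mathbb 1\{\sigma(x(\omega)-m(\omega))>s\sqrt{v(\omega)}\}$.
> 4. Set the *charge* $\chi_t=-\log\pi(s)$ if $Y=1$, and $\chi_t=-\log(1-\pi(s))$ otherwise. If $\chi_1+\dots+\chi_t>\beta$, return a center drawn from $w$.
> 5. Form the distribution $w'_c\propto w_c\,e^{-\eta\hat\ell_c}$, where
> $$\hat\ell_c=\frac{r_c}{Z}-\frac{2\sigma\,a_c(\omega)\,Y}{f(s)}\,\mathbb 1\{s\ge\varepsilon|a_c(\omega)|\}.$$
> 6. Discard all centers with $w'_c<\theta$, and renormalize to obtain the next $w$.

**Query Probability** Step 2 is equivalent to reading a stream of random features and querying each with probability $v(\omega)$. The loss estimate comes from the identity
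$$\|x-c\|^2-\|x-m\|^2=\|c-m\|^2-2\langle x-m,c-m\rangle ,$$
in which only the inner product is unknown. Because we sample by variance, the random part of the estimate depends on the centers only through $a_c$, and $\sum_cw_ca_c^2=1$ at every feature.

The charge is the code length of the answer when "yes" is assigned probability $\pi(s)$. A "yes" at a distant threshold is expensive to encode, at $4\log(e+s)$. The denominator of $f$ makes such tests rarer by a proportional factor, and the importance weight makes their answers count correspondingly more. This keeps the total description length proportional to $\log k$.

**Notation** Fix $x$ with $D>0$, and write $\mathbb E_t$ for expectation given the history before round $t$. For that round define
$$u=\frac{x-m}{\sqrt v},\qquad\bar u=\min\{|u|,R\},\qquad\kappa_t=1+\mathbb E_t\bar u^2,$$
$$L=\sum_cw_c\|x-c\|^2=\|x-m\|^2+V,\qquad g_t=1-D/L .$$
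Functions inside $\mathbb E_t$ are evaluated at the sampled feature. Since $\mathbb E_tu^2\le\|x-m\|^2/V$, we have $1\le\kappa_t\le L/V$. While $c^*$ survives, let $\Phi_t=-\log w_{c^*}$ and $\Phi'_t=-\log w'_{c^*}$.

### 4.2 Guarantees for Center Picker

**Theorem 1 (Leaves).** *Algorithm 1 has at most $k^{4/\varepsilon^2}$ leaves.*

*Proof.* Every charge is at least $\pi(R)>0$, so the tree has bounded depth. Every charge is also at most $4\log(e+R)\le3B$, so the total charge at a leaf is at most $4B$. At each test, the two possible values of $e^{-\chi_t}$ sum to 1. Hence $e^{-\text{total charge}}$ sums to 1 over the leaves, and there are at most $e^{4B}$ of them. ∎

**Theorem 2 (Cost Gap).** *For every $x$ with $D>0$, the output $\hat c$ of Algorithm 1 satisfies $\mathbb E\,\mathrm{gap}(\hat c)=O(\varepsilon)$.*

*Proof.* Consider the run with $B$ in place of $\beta$ in step 4, including the update of its last round. This run is independent of $\beta$, and the algorithm follows an initial part of it.

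Call a round *regular* if all earlier rounds are regular and, at its start:

- the total charge is at most $B$;
- $c^*$ and at least one other center survive;
- $\|x-m\|^2\le V/\theta^3$.

In a regular round, Lemmas 1 and 2 give
$$\frac{\kappa_t}{41}\le Z\,\mathbb E_t\chi_t\le8\kappa_t,\qquad \mathbb E_t[\Phi'_t-\Phi_t]\le\frac{\eta\kappa_t}{Z}(13\varepsilon-g_t).$$
Together these imply
$$\mathbb E_t[\Phi'_t-\Phi_t]\le\eta\,(533\varepsilon-g_t/8)\,\mathbb E_t\chi_t .$$

We sum over the regular rounds. Their number is bounded, and their total charge is at most $4B$. Discarding other centers only raises the weight of $c^*$, so $\Phi_{t+1}\le\Phi'_t$. Let $\Phi_{\rm end}\ge0$ be the value of $\Phi'$ in the last regular round, or $\log k$ if there is none. Then
$$\mathbb E\,\Phi_{\rm end}+\frac\eta8\,\mathbb E\sum_{t\text{ regular}}g_t\chi_t\le\log k+533\,\eta\varepsilon\cdot4B=534\log k. \tag{1}$$

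There are three cases.

*The algorithm returns in a regular round $t$.* Given the run, this has probability at most $\chi_t/B$. By Jensen's inequality, a center drawn from $w$ has expected gap at most $g_t$. By (1), these rounds together contribute $O(\log k/(\eta B))=O(\varepsilon)$.

*The center $c^*$ is discarded in a regular round.* Then $\Phi_{\rm end}>\varepsilon^{-1}\log k$. By (1) and Markov's inequality, this has probability at most $534\varepsilon$.

*Neither happens.* Then the algorithm reaches the first non-regular round with $c^*$ surviving and total charge at most $\beta\le B$. If $c^*$ is the only survivor, the gap is 0. Otherwise $\|x-m\|^2>V/\theta^3$, so every survivor has $\|c-m\|^2\le V/\theta<\theta^2\|x-m\|^2$. All survivors, including $c^*$, are therefore at distance $(1\pm\theta)\|x-m\|$ from $x$. The output is one of them, so its gap is at most $4\theta\le4\varepsilon$. ∎

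### 4.3 Guarantees for Clustering

A small expected gap still allows a rare output of enormous cost. We guard against this by letting a crude fallback center challenge $\hat c$.

**Theorem 3 (Price).** *For $p\in\{1,2\}$ and any $k$ centers in $\mathbb R^d$, there is a random threshold tree with at most $k^{O(1/\varepsilon^2)}$ leaves, labeled by these centers, such that every $x\in\mathbb R^d$ satisfies*
$$\mathbb E\|x-\mathcal T(x)\|_p^p\le(1+\varepsilon)\min_c\|x-c\|_p^p .$$
*In particular, $N_p(k,\varepsilon)\le k^{O(1/\varepsilon^2)}$.*

*Proof.* Work in the common form of Section 3, and run three procedures with independent randomness.

1. Algorithm 1 returns $\hat c$.
2. Lemma 5 returns a center $z$ with $\mathbb E\|x-z\|^2=O(D)$, using $k^{O(1)}$ leaves.
3. Lemma 3 chooses between $\hat c$ and $z$, using $e^{O(1/\varepsilon^2)}$ leaves. Given the two, its expected cost is at most $\min\{(1+\varepsilon)\|x-\hat c\|^2,\ 130\|x-z\|^2\}$.

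The product of the leaf bounds is $k^{O(1/\varepsilon^2)}$.

If $D=0$, the second term of the minimum vanishes almost surely. Otherwise let $g=\mathrm{gap}(\hat c)$. When $g\le1/2$ we have $\|x-\hat c\|^2\le(1+2g)D$. Also $\Pr\{g>1/2\}\le2\,\mathbb Eg$. Since $z$ is independent of $\hat c$, Theorem 2 bounds the expected cost by
$$(1+\varepsilon)(1+2\,\mathbb Eg)D+2\,\mathbb Eg\cdot O(D)=(1+O(\varepsilon))D .$$
Dividing $\varepsilon$ by a constant proves the first claim. For the second, use optimal centers for $X$, sum over its points, and pick a tree whose cost is at most the expectation. ∎

The next result shows that the exponent has the right order.

**Theorem 4 (Optimality).** *For $p\in\{1,2\}$ we have $N_p(k,\varepsilon)>k^{1/(3200\varepsilon^2)}$. For $p=1$ this holds even if every leaf may have its own center.*

The example hides about $\log_2k$ signs behind coordinates of bias $\Theta(\varepsilon)$. Each test uses a constant amount of description length but reveals only $O(\varepsilon^2)$ information about the signs. The proof is in Appendix B.

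## 5 CONCLUSIONS

Viewing a threshold tree as the set of transcripts of an active model selection procedure, we proved that $N_p(k,\varepsilon)=k^{\Theta(1/\varepsilon^2)}$ for $k$-medians and $k$-means. The constant in our upper exponent is large, and we make no empirical claims. One variant remains open. If a $k$-means tree may use a different center at every leaf, Theorem 3 still applies but Theorem 4 does not, and a smaller exponent may be possible.

# Supplementary Materials

## A Proofs and Supplementary Lemmas

### A.1 Expected Charge

**Lemma 1.** *In every round that performs a test, $\kappa_t/41\le Z\,\mathbb E_t\chi_t\le8\kappa_t$.*

*Proof.* Up to a null set, $Y=1$ exactly when $\sigma=\mathrm{sgn}(u)$ and $s<\bar u$. Since $-f(s)\log\pi(s)=4(e+s)$,
$$Z\,\mathbb E_t[Y\chi_t]=\mathbb E_t[4e\bar u+2\bar u^2].$$
Since $-\log(1-\pi)\le2\pi$,
$$Z\,\mathbb E_t[(1-Y)\chi_t]\le4\int_0^\infty(e+s)^{-3}ds<1 .$$
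The upper bound now follows from $2\bar u\le1+\bar u^2$.

For the lower bound, the first display gives $Z\,\mathbb E_t\chi_t\ge2\,\mathbb E_t\bar u^2$. Moreover $\chi_t\ge\pi(s)$ and $f\ge e$, so
$$Z\,\mathbb E_t\chi_t\ge2\int_0^1f\pi\,ds\ge2e(e+1)^{-4}\ge1/40 .$$
Hence $\kappa_t\le41\,Z\,\mathbb E_t\chi_t$. ∎

### A.2 Regret in One Round

**Lemma 2.** *In every regular round, $\mathbb E_t[\Phi'_t-\Phi_t]\le\eta\kappa_t(13\varepsilon-g_t)/Z$.*

*Proof.* We have $\sum_cw_ca_c^2=\sum_cw_cr_c=1$. All surviving weights are at least $\theta$, so $a_c^2\le1/\theta$ and $r_c\le1/\theta$. Survivors equal $m$ wherever $v=0$. Therefore $r_c=\mathbb E_ta_c^2$ and
$$\frac{\|x-c\|^2-\|x-m\|^2}{V}=r_c-2\,\mathbb E_t[ua_c]. \tag{2}$$
Split the increment into a linear term and a mix-loss term:
$$\Phi'_t-\Phi_t=-\eta\big(\langle w,\hat\ell\rangle-\hat\ell_{c^*}\big)+\Big(\log\langle w,e^{-\eta\hat\ell}\rangle+\eta\langle w,\hat\ell\rangle\Big). \tag{3}$$

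*The linear term.* Given $\omega$, the expectation of $\sigma Y\,\mathbb 1\{s\ge\varepsilon|a_c|\}/f(s)$ is $\tilde u_c/Z$, where
$$\tilde u_c=\mathrm{sgn}(u)\,(\bar u-\varepsilon|a_c|)_+,\qquad|\tilde u_c-u|\le\varepsilon|a_c|+(|u|-\bar u).$$
Regularity gives $\mathbb E_tu^2\le\theta^{-3}$, and always $|u|-\bar u\le u^2/R$. Thus
$$2\,\mathbb E_t\big[|a_c|(|u|-\bar u)\big]\le2\theta^{-1/2}\theta^{-3}\theta^5\le\varepsilon. \tag{4}$$
It follows that $Z\,\mathbb E_t\hat\ell_c$ differs from (2) by at most $2\varepsilon r_c+\varepsilon$.

Next we bound $r_{c^*}$. Since $D\le L$, the quantity (2) is at most 1 for $c^*$. Using (4),
$$r_{c^*}\le1+\varepsilon+2\,\mathbb E_t[\bar u\,|a_{c^*}|]\le2+2\,\mathbb E_t\bar u^2+r_{c^*}/2 ,$$
so $r_{c^*}\le4\kappa_t$. Also $(L-D)/V=g_tL/V\ge g_t\kappa_t$. Combining these bounds,
$$Z\,\mathbb E_t\big[\langle w,\hat\ell\rangle-\hat\ell_{c^*}\big]\ge\frac{L-D}{V}-3\varepsilon-(8\varepsilon\kappa_t+\varepsilon)\ge(g_t-12\varepsilon)\kappa_t. \tag{5}$$

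*The mix-loss term.* Put $z_c=-\eta\hat\ell_c$. The indicator in $\hat\ell_c$ ensures that
$$z_c\le\frac{2\eta s}{\varepsilon f(s)}\le\frac12\log(e+s).$$
Use $\log y\le y-1$ and $e^z-1-z\le\frac12z^2e^{\max\{z,0\}}$. The mix-loss term in (3) is then at most
$$\frac{\sqrt{e+s}}2\sum_cw_cz_c^2\le\eta^2\sqrt{e+s}\,\Big(\frac1{\theta Z^2}+\frac{4Y}{f(s)^2}\Big).$$
Here we used $\sum_cw_cr_c^2\le1/\theta$ and the variance identity $\sum_cw_ca_c^2=1$.

Since $Z\ge2R$, we have $\sqrt{e+R}\le\theta Z$. Also $\sqrt{e+s}\le f(s)$. The expectation of the last display is therefore at most
$$\frac{\eta^2}Z\Big(1+4\,\mathbb E_t\int_0^{\bar u}\frac{\sqrt{e+s}}{f(s)}\,ds\Big)\le\frac{\eta^2}Z(1+4\,\mathbb E_t\bar u)\le\frac{3\eta^2\kappa_t}Z\le\frac{\eta\varepsilon\kappa_t}Z .$$
Substituting this bound and (5) into (3) proves the lemma. ∎

### A.3 Challenging an Incumbent

**Lemma 3.** *For centers $y,z$ and $\delta\in(0,1]$, there is a procedure with $e^{O(1/\delta^2)}$ leaves that returns $y$ or $z$. For every $x$, its expected cost is at most*
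$$\min\{(1+\delta)\|x-y\|^2,\ 130\|x-z\|^2\}.$$

*Proof.* Assume $y\ne z$, and let $D_y,D_z$ be the two costs divided by $\|z-y\|^2$. Draw a feature with density proportional to $(z-y)^2$, and let $\tau$ be the value of $(x-y)/(z-y)$ there. Then
$$\mathbb E\tau^2\le D_y,\qquad\mathbb E(\tau-1)^2\le D_z,\qquad\Delta:=D_z-D_y=1-2\,\mathbb E\tau .$$

Let $n=\lceil22/\delta\rceil$. Threshold tests determine the point $\hat\tau$ of $\frac18\mathbb Z\cap[-n,n]$ nearest to $\tau$. Take $n$ independent copies of $\hat\tau$, and return $z$ exactly when their mean is at least $3/4$. This uses at most $(16n+1)^n$ leaves. The grid contains 0 and 1, so
$$|\hat\tau|\le2|\tau|,\qquad|\hat\tau-1|\le2|\tau-1|,\qquad|\hat\tau-\tau|\le\tfrac1{16}+\tau^2/n .$$

The first bound is immediate if $\Delta\le\delta D_y$. Otherwise
$$\mathbb E\hat\tau\le\frac{1-\Delta}2+\frac1{16}+\frac{D_y}n\le\frac9{16}-\frac\Delta4 .$$
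Since $(3/16+\Delta/4)^2\ge3\Delta/16$, Chebyshev's inequality shows that $z$ is returned with probability at most $64D_y/(3n\Delta)$. Multiplying by $\Delta$, the expected increase over $D_y$ is at most $\delta D_y$.

For the second bound, returning $y$ requires the mean to be more than $1/4$ away from 1. This has probability at most $16\,\mathbb E(\hat\tau-1)^2\le64D_z$. Since $D_y\le2D_z+2$, the expected normalized cost is at most $2D_z+128D_z$. ∎

### A.4 The Fallback Center

**Lemma 4.** *There is a procedure with at most $4k^4$ leaves that returns a list of at most $12\log k$ centers. For every $x$ and every $\gamma>D$, the probability that all listed centers cost more than $16\gamma$ is at most $72\sqrt{D/\gamma}$.*

*Proof.* The symbols $m$ and $v$ are local to this proof.

*The procedure.* Give each center weight 1, and let $W$ denote the current total weight. Let the *anchor* $m$ be the featurewise weighted median of the centers. Recompute it whenever $W$ falls below $3/4$ of its value at the last computation.

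In each round, draw $\omega\sim\nu$, a uniform sign $\sigma$, and $s\in(0,1)$ with density $2s$. Say that a point $y$ *passes* if $\sigma(y(\omega)-m(\omega))>s$. Let $b$ be the weighted fraction of centers that pass, and let $v=b(1-b)$.

If $bW<1/k$, skip the round. Otherwise, with probability $1/\log(1/v)$, test whether $x$ passes and multiply by $v$ the weight of every center that answers differently from $x$. The list contains a nearest center to each anchor used.

*Size.* Weights never increase, so the rule for recomputing the median ensures $b\le2/3$. The two answers to a test multiply $W$ by
$$\lambda_1=b+(1-b)v\qquad\text{and}\qquad\lambda_0=1-b+bv .$$
Both factors are at least $b/2$, so $W\ge1/(2k)$ at all times. Moreover $\lambda_0^2+\lambda_1^2\le1-2v+5v^2\le1$. The sum of $W^2$ over the leaves thus never exceeds $k^2$, and there are at most $4k^4$ leaves after any number of rounds.

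The state changes only at tests, so the unending sequence of rounds defines a finite tree with a list at each leaf. Each path has at most $1+\log(2k^2)/\log(4/3)\le12\log k$ anchors.

*Cost.* For an anchor $m$, write $y_\sigma=(\sigma(y-m))_+$ and
$$G=\sum_\sigma\|\min\{x_\sigma,c^*_\sigma\}\|^2 .$$
Since $\sum_\sigma\|x_\sigma-c^*_\sigma\|^2\le D$, both $\|x-m\|$ and $\|c^*-m\|$ are at most $\sqrt G+\sqrt D$. A center nearest to $m$ therefore costs at most $8(G+D)$. It suffices to bound the probability of the event $F$ that every anchor has $G>\gamma$.

In one round, $x$ and $c^*$ both pass with probability $G/2$. By Cauchy–Schwarz, they answer differently with probability at most
$$\frac12\sum_\sigma\int|x_\sigma^2-(c^*_\sigma)^2|\,d\nu\le\sqrt{GD}+D/2. \tag{6}$$

Let $G_t$ be the value of $G$ in round $t$. Let $A_t$ be the event that $c^*$ starts that round with weight at least $1/k$. On $A_t$, the round is not skipped if $c^*$ passes. Since $\lambda_1\le\min\{6v,3/4\}$, we have $\log(1/v)\le8\log(1/\lambda_1)$. On $A_t$, the expected decrease of $\log W$ is therefore at least $G_t/16$. Summing over rounds,
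$$\mathbb E\sum_t\mathbb 1_{A_t}G_t\le16\log(2k^2)\le48\log k. \tag{7}$$

Let $J_t$ be the decrease of the log-weight of $c^*$ in round $t$. The query probability cancels the size of the decrease, so $\mathbb E_tJ_t$ is at most (6). When $G_t>\gamma$, this is at most $\frac32G_t\sqrt{D/\gamma}$.

By (7), almost surely on $F$ the event $A_t$ eventually fails. In that case
$$\sum_t\mathbb 1\{A_t,\ G_t>\gamma\}\,J_t>\log k .$$
By (7) again, this sum has expectation at most $72\sqrt{D/\gamma}\,\log k$. Markov's inequality completes the proof. ∎

**Lemma 5.** *There is a procedure with $k^{O(1)}$ leaves that returns a center $z$ with $\mathbb E\|x-z\|^2=O(D)$ for every $x$.*

*Proof.* Merge three independent lists from Lemma 4. The best listed center has expected cost at most
$$16\Big(D+\int_D^\infty72^3(D/\gamma)^{3/2}\,d\gamma\Big)=O(D).$$
If the merged list has more than one center, apply the same construction to it. This leaves a list of length $n\le36\log(36\log k)$ whose best center still has expected cost $O(D)$.

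Make the first listed center the incumbent. Let the others challenge in turn, using Lemma 3 with the incumbent as $y$ and $\delta=1/n$. Just after the best center enters, the incumbent's expected cost is at most 130 times the best cost. The remaining challenges multiply this by at most $(1+1/n)^n\le e$. The number of leaves is at most $(4k^4)^6e^{O(n^3)}=k^{O(1)}$. ∎

## B Example Requiring Many Leaves

*Proof of Theorem 4.* Let $r=\lfloor\log_2k\rfloor$. Choose a rational $\rho\in[4\varepsilon,5\varepsilon]$ and an integer $n\ge\rho^{-3}$. Draw $S$ uniformly from $\{\pm1\}^r$. Given $S$, draw $x\in\{\pm1\}^{r\times n}$ with independent entries of mean $\mathbb E[x_{ij}\mid S]=\rho S_i$. All probabilities are rational, so this distribution is a finite multiset, which we normalize to total weight 1.

Let $c_S$ be the point whose $i$th row is constantly $S_i$. These $2^r\le k$ centers achieve $\ell_1$ cost at most $U=rn(1-\rho)$.

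*The case $p=1$.* Take a tree with $N\le k^{1/(3200\varepsilon^2)}$ leaves and arbitrary leaf centers. Since $r\ge\frac12\log k$, we have $\log N\le r/(64\rho^2)$. Remove every test whose answer is the same for all points of the cube that reach it. Each remaining test reads a new entry of $x$. Let $\Lambda$ be the leaf reached and $Q$ its depth.

Given $S$, an entry has entropy $h$, where $h\ge1/2$ and $\log2-h\le\rho^2$. The chain rule along the tree gives
$$\log N\ge H(\Lambda\mid S)\ge\tfrac12\,\mathbb EQ,\qquad I(S;\Lambda)\le\rho^2\,\mathbb EQ\le r/32 .$$
Let $\mu_i=\mathbb E[S_i\mid\Lambda]$. By Pinsker's inequality and the independence of the signs,
$$\sum_i\mathbb E\mu_i^2\le2\sum_iI(S_i;\Lambda)\le2I(S;\Lambda)\le r/16 .$$
Hence $\sum_i\mathbb E|\mu_i|\le r/4$.

Given $\Lambda$, an unread entry in row $i$ has mean $\rho\mu_i$. Its expected distance from any real number is at least $1-\rho|\mu_i|$. Also $\mathbb EQ\le r/(32\rho^2)\le rn\rho/4$. The tree therefore costs at least
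$$rn(1-\rho/4)-\mathbb EQ\ge rn(1-\rho/2)\ge(1+2\varepsilon)U. \tag{8}$$
This exceeds $(1+\varepsilon)\mathrm{OPT}$.

*The case $p=2$.* Extend $\{c_S\}$ to a set $C$ of $k$ distinct points of the cube. Add each point of $C$ to the data with a large integer weight $M$. On the cube, squared Euclidean distance is twice the $\ell_1$ distance, so $\mathrm{OPT}\le2U$.

Suppose a tree with $N\le k^{1/(3200\varepsilon^2)}$ leaves and at most $k$ centers has cost at most $2(1+\varepsilon)U$. Then every point of $C$ lies within $\sqrt{4U/M}$ of one of its centers. For large $M$, this matches the centers bijectively with $C$.

Move each center to its match. The cost on the original distribution changes by $o(1)$ as $M\to\infty$, uniformly over such trees. After the move, (8) shows that this cost is at least $2(1+2\varepsilon)U$. For sufficiently large $M$, this is a contradiction. ∎
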